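# Regularity vs. Noise: An NP-Hard Distinction under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aragones, Gilboa, Postlewaite and Schmeidler showed that it is NP-complete to decide whether a given number of variables can attain a given $R^2$. We show that the difficulty survives if one may use rules of any form and is willing to give up almost all simplicity and accuracy. Fix $\varepsilon\in(0,1)$ and any language for describing rules, computer programs included. For databases of zeros and ones, with $n$ observations and polynomially many variables, it is NP-hard under randomized reductions to tell two cases apart. In the first, a linear rule that can be written in $n^\varepsilon$ bits has $R^2=1$. In the second, for every $\ell$, every rule of $\ell$ bits has $R^2\le(2\ell+16)/n$. Memorizing observations attains this bound up to a logarithmic factor. The hard databases have many more variables than observations, and the hidden rule has large integer coefficients.

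> "But when a rule is extremely complex, what is in conformity with it passes for irregular." (Leibniz 1686, §6)

## 1 Motivation

Dana: "I have been through the loan files again. I can't find a short regression that says who defaults."

Eli: "Why insist on a regression? Try a decision tree, or any program you like."

Dana: "I have. Whatever fits is about as long as the list of defaulters."

Eli: "Then settle for a rough fit."

Dana: "To explain a tenth of the variance I need about a tenth of the list. I think the defaults are random."

Eli: "Add up these columns, with these weights."

Dana: "That gets every single case."

Aragones, Gilboa, Postlewaite and Schmeidler (2003, henceforth AGPS) explain surprises of this kind by computational complexity. Their main theorem says that the best regression of a given size is hard to find. This accounts for Dana's failure to find Eli's rule. It does not account for her failure to find anything at all. For all that the theorem says, she might always have been able to find a somewhat longer rule, perhaps a nonlinear one, that fits almost as well. Eli would then have refined her opinion without reversing it.

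We show that a complete reversal is possible. Unless NP has efficient randomized algorithms, no efficient procedure can always improve on memorization by more than a logarithmic factor, even when a very short linear rule fits perfectly.

## 2 Description Length

Counting predictors is a sensible way to compare regressions. It is less useful for comparing a regression with a tree or a program. A rule may mention every variable and be simple, as majority voting is. Another may mention a few variables and attach an enormous table to them.

We therefore measure the complexity of a rule by the number of bits needed to write it down. This measure also has a statistical justification: a description that fits many more observations than it has bits can be expected to predict well (Blumer, Ehrenfeucht, Haussler and Warmuth (1987)).

Length depends on language, and a hardness result for one language might only show that the language was badly chosen. Our reduction is the same for all languages. Of the language, it uses only the facts that there are at most $2^\ell$ descriptions of length $\ell$ and that their meanings are fixed before the data are drawn.

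## 3 Outline

We construct databases whose accuracy-simplicity frontier has one of two extreme shapes. Either it reaches $R^2=1$ almost at once, or it stays, along its entire length, below a bound that holds for coin tosses. Deciding which shape obtains is NP-hard under randomized reductions.

The construction has two parts. First, we turn a Boolean formula into a way of splitting the predicted value into many integer "shares". If the formula is satisfiable, a few of the shares add up to the value. If it is not, any $n$ shares are nearly independent of the value. Second, we hide each binary digit of each share among many columns of coin tosses. A rule needs bits to say where the digits are. In the unsatisfiable case, a short rule cannot locate enough of them to learn anything.

Section 4 states the results. Section 5 discusses earlier work and the limits of the analysis. The proofs are in Appendix A, and Appendix B explains the notion of hardness that we use.

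## 4 Targeted Learning

### 4.1 Rules and Their Accuracy

A *database* consists of a matrix $X\in\{0,1\}^{n\times m}$, with rows $x_1,\dots,x_n$, and a vector $Y\in\{0,1\}^n$. A *rule* is a function $h:\{0,1\}^m\to\mathbb R$. Its accuracy is

$$R^2(h)=1-\frac{\sum_i(y_i-h(x_i))^2}{\sum_i(y_i-\bar y)^2}.$$

An exact fit counts as $R^2=1$ even if $Y$ is constant. For a set $K$ of predictors, $R^2_K$ is the accuracy of the least squares regression on $K$ and a constant.

A *language* assigns, for each $n$ and $m$, rules to some binary strings. A rule assigned to a string of length $\ell$ is a *rule of $\ell$ bits*. Formulas, decision trees, neural networks with weights written in binary, and programs with unrestricted running time are all examples. The assignment need not even be computable.

The *length of a linear rule* with integer coefficients is the number of bits needed to write its intercept, and the index and coefficient of each predictor that it uses. A linear rule of length $\ell$ uses at most $\ell$ predictors.

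### 4.2 Linear Regression vs. Noise

Fix a language and $\varepsilon\in(0,1)$. Call a database *regular* if a linear rule with integer coefficients, of length at most $n^\varepsilon$, fits it exactly. Call it *noise-like* if $Y$ is not constant and the following two conditions hold.

**(a)** For every $\ell$, every rule $h$ of $\ell$ bits satisfies
$$R^2(h)\le\frac{2\ell+16}{n}.$$

**(b)** Every set $K$ of predictors satisfies
$$R^2_K\le\frac{4|K|\ln(3m)+32}{n}.$$

Condition (b) is stated separately because it allows real coefficients of unlimited precision. The last step of our proof shows that, for large $n$, both conditions are likely to hold when $Y$ consists of fair coin tosses independent of $X$. This explains the name.

**Problem RULE OR NOISE:** Given a database that is either regular or noise-like, which of the two is it?

**Theorem 1** *For every $\varepsilon\in(0,1)$ and every language, RULE OR NOISE is NP-hard under randomized reductions. More precisely, there is a randomized polynomial-time algorithm, depending only on $\varepsilon$, that maps a 3-CNF formula $\varphi$ to a database with $n\ge|\varphi|$ and $m\le n^{90}$ such that:*

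*(i) if $\varphi$ is satisfiable, the database is always regular;*

*(ii) if $\varphi$ is unsatisfiable then, for each language, the database is noise-like with probability at least $0.99$.*

Consider first what this says about the problem of AGPS. Their proof separates a perfect fit by $k$ predictors from an imperfect fit by $k$ predictors. Condition (b) separates a perfect fit by $n^\varepsilon$ predictors from $R^2=O(n^{-\varepsilon}\log n)$ for every set of $n^{1-\varepsilon}$ predictors.

The main point, however, is condition (a). The rule that exists in the first case is an ordinary regression, while the rules excluded in the second case are arbitrary. This has the following consequence for search.

**Corollary 2** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\varepsilon\in(0,1)$ and a language whose rules have rational values and can be evaluated in polynomial time. No randomized polynomial-time algorithm returns, on every regular database and with probability at least $2/3$, a rule whose length $\ell$ and accuracy satisfy $R^2>(2\ell+16)/n$.*

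For example, one may be promised a perfect linear rule of $n^{0.01}$ bits and still be unable to find a circuit of $n/100$ bits that explains three percent of the variance.

### 4.3 Memorization

A person who has found no regularity can still list some of the observations.

**Proposition 3** *Suppose that $Y$ is not constant and that equal rows of $X$ have equal values of $Y$. For each $q\in\{1,\dots,n\}$ one can find, in polynomial time, a lookup rule of $O(q\log(nm))$ bits with $R^2\ge q/n$.*

Thus, in languages that include such lookup rules, the bound in Corollary 2 is optimal up to a factor $O(\log(nm))$. In languages that also write linear rules in the usual way, the shortest perfect rule can be approximated within a factor $O(n\log(nm))$, but not within $n^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

There is little room on the other side as well. All linear rules of length $n^{o(1)}$ can be tried in time $2^{n^{o(1)}}$. Replacing $n^\varepsilon$ by $n^{o(1)}$ in Theorem 1 would therefore give randomized algorithms of that speed for all of NP.

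## 5 Conclusion

### 5.1 Related Literature

Natarajan (1995) proved that finding the sparsest approximate solution of a linear system is NP-hard. Amaldi and Kann (1998), building on Arora, Babai, Stern and Sweedyk (1997), ruled out almost polynomial approximation factors for exact fits, unless NP has quasi-polynomial algorithms. Foster, Karloff and Thaler (2015) allowed both a factor $2^{\log^{1-\delta}m}$ more predictors and a large error, under the randomized version of this assumption. They obtained a polynomial factor under a form of the Projection Games Conjecture. Lin, Mirrokni and Woodruff (2026) relate the necessary number of predictors to the condition number, under a Small-Set Expansion hypothesis. In all of these results the competing rule is linear.

The closest precedent for condition (a) is Hirahara (2022). He showed that it is NP-hard, under randomized reductions, to distinguish data that are fit by a short parity rule from data that no program fits, even one longer by a factor $m^{1/(\log\log m)^{O(1)}}$. We take from him the plan of sharing the label as a secret and hiding the shares behind keys that a rule must pay to describe. His use of secret sharing builds on Applebaum, Barak and Xiao (2008). Our short rule is linear over the reals. Our factor has the optimal exponent in terms of $n$, and it is at least $m^{1/100}$ when $\varepsilon$ is small.

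Over finite fields, nearly linear inapproximability of sparse solutions is now known through a theorem of Song; see the account by Gao (2026). One would expect this to improve Hirahara's factor. The resulting short rule, however, would be a modular sum and not a regression. We therefore construct the linear system that we need directly over the integers.

Several tools in the proof are borrowed:

- Sparse signed combinations of assignments, and their recursive testing, come from Dinur, Kindler, Raz and Safra (2003).
- The use of three directions in Lemma 6 follows Raz and Safra (1997) and Ben-Sasson and Sudan (2006).
- Our hash functions are those of Guruswami, Umans and Vadhan (2009), in the linear form noted by Cheraghchi (2009).
- Sharing a secret over the integers by adding large random numbers follows Damgård and Thorbek (2006).
- The conditioning argument in Lemma 9 is the density argument of Göös, Lovett, Meka, Watson and Zuckerman (2016).

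### 5.2 Discussion

Theorem 1 is a worst-case statement, and three further restrictions should be kept in mind.

First, our reduction is randomized, whereas that of AGPS is deterministic.

Second, the hard databases have far more variables than observations. We do not claim an optimal factor in terms of $m$. Nor do we claim that linear rules cannot be learned from many more than $m$ observations, where least squares on all the variables is available.

Third, the hidden rule is short to write, but its coefficients are large powers of two. The theorem does not cover rules whose coefficients are bounded by a constant.

### 5.3 Implications

The failure of a long search is often taken as evidence that there is nothing to find, especially if many kinds of model were tried. Theorem 1 shows that this inference is not valid in general. Two people who hold the same data may disagree on whether a variable is pure chance or completely determined, although neither has been careless. The one who knows the rule can settle the matter with a message much shorter than the data, and the other can check it at once.

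## 6 Appendix A: Proofs

**Proof of Theorem 1:**

We reduce from the following NP-complete problem (Garey and Johnson (1979)).

**Problem 3-SATISFIABILITY:** Given a conjunction $\varphi$ of clauses, each with at most three literals, in $\nu$ Boolean variables, is there an assignment that satisfies every clause?

Steps 1–4 build the shares, and Steps 5–6 build and analyze the database. We write $\mathbb F$ for the field with two elements, and $\log$ has base 2.

### Step 1: Hashing

Let $L=2^g$, where $g\ge50$ and $L\ge\nu^2$, and put $w=4g$. The value of $L$ is chosen in Step 4.

Let $G$ be any abelian group. A *weighting* on a finite set is a function from the set to $G$. Its *atoms* are the points of nonzero weight, and its *size* is the number of atoms. The *image* $A\mu$ of a weighting $\mu$ under a map $A$ gives each point the total weight of its preimages.

A family of maps $(A_j)_{j\le d}$ is *$\eta$-separating* if the average of $|A_j(S)|$ over $j$ is at least $(1-\eta)|S|$ whenever $|S|\le L$. A point of $S$ is *isolated* by $A_j$ if no other point of $S$ has the same image. At most $2(|S|-|A_j(S)|)$ points are not isolated. Hence:

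**(S1)** On average, at most $2\eta|S|$ points of $S$ are not isolated.

**(S2)** If $\eta\le1/4$, every nonempty $S$ with $|S|\le L$ has a point isolated by some $A_j$. Thus a weighting of size at most $L$, all of whose images vanish, is zero.

Appending further outputs to the maps preserves separation. Composing two $\eta$-separating families, with independent indices, gives a $2\eta$-separating family.

**Lemma 4** *Let $r\ge1$, $0<\eta\le1/4$ and $2rg/\eta\le L$. In time polynomial in $L$ one can construct an $\eta$-separating family of $d$ linear maps $H_j:\mathbb F^r\to\mathbb F^w$, where $4\le d\le(2rg/\eta)^2$. When the same $H_j$ is applied to every coordinate of a tuple of vectors, of any length, the resulting family is $2g\eta$-separating.*

*Proof.* We use Theorem 3.3 of Guruswami, Umans and Vadhan (2009), which states the following. Let $E$ be irreducible of degree $r$ over $\mathbb F_q$. For a polynomial $f$ of degree less than $r$, put $f_i=f^{\kappa^i}\bmod E$. If $f$ ranges over a set $S$ of at most $\kappa^b$ polynomials and $j$ ranges over $\mathbb F_q$, then the tuples $(j,f_0(j),\dots,f_{b-1}(j))$ take at least $(q-(r-1)(\kappa-1)b)|S|$ values.

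Let $\kappa$ be the least power of two that is at least $rg/\eta$. Put $q=\kappa^2$ and $b=\lceil g/\log\kappa\rceil$. Then $\kappa^b\ge L$ and $(r-1)(\kappa-1)b\le\eta q$. Read a vector in $\mathbb F^r$ as the coefficients of $f$, and let $H_j(f)=(f_0(j),\dots,f_{b-1}(j))$. This map is $\mathbb F$-linear because $\kappa$ is a power of two. It has at most $2g+2\log\kappa\le w$ output bits. The field and $E$ can be constructed deterministically in polynomial time (Shoup (1990)). This proves the first claim.

For a set $S$ of tuples, call $|S|$ minus the size of its image the *loss*. We show, by induction on the length of the tuples, that the average loss is at most $2\eta|S|\log|S|$ when $1\le|S|\le L$. Length zero is trivial.

Divide $S$ into classes according to the first coordinate $v$, and let $n_v$ be the class sizes. Among the classes with a common value of $H_j(v)$, keep a largest one and discard the rest. The loss of $S$ is at most the sum of the losses within classes plus the number of discarded tuples. With $U_\theta=\{v:n_v\ge\theta\}$, the latter number is

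$$\sum_{\theta=1}^{\max n_v}\bigl(|U_\theta|-|H_j(U_\theta)|\bigr).$$

Each term has average at most $2\eta(|U_\theta|-1)$. The sum therefore has average at most $2\eta(|S|-\max n_v)$. Every class other than a largest one has size at most $|S|/2$, so

$$|S|-\max n_v\le|S|\log|S|-\sum_vn_v\log n_v.$$

Adding the inductive bounds for the classes completes the proof. □

Every use of Lemma 4 below has $2rg/\eta\le6400\nu g^2\le L$.

### Step 2: Gluing

The next two lemmas say that small, consistent weightings of compressed strings come from a weighting of whole strings.

**Lemma 5** *Let $(A_j)$ and $(B_l)$ be $1/4$-separating families on sets $\Omega_1$ and $\Omega_2$, each with at least two members. Let $\alpha_j$ be weightings on $A_j(\Omega_1)\times\Omega_2$ and $\beta_l$ weightings on $\Omega_1\times B_l(\Omega_2)$, of total size $s\le L$. Suppose that $\alpha_j$ and $\beta_l$ have the same image on $A_j(\Omega_1)\times B_l(\Omega_2)$ for all $j,l$. Then they are the images of one weighting $\mu$ on $\Omega_1\times\Omega_2$, of size at most $s$.*

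*Proof.* Let $S_1$ be the set of first coordinates of atoms of the $\beta_l$. Let $S_2$ be the set of second coordinates of atoms of the $\alpha_j$. Let $\Phi_1$ be the 0–1 matrix that sends a weighting on $S_1$ to the list of its images under the $A_j$, and define $\Phi_2$ in the same way. Repeatedly removing an isolated point, by (S2), exhibits in each $\Phi_a$ a triangular submatrix with unit diagonal that uses all the columns. Hence $\Phi_a$ has an integer left inverse $\Psi_a$.

Collect the given weightings into matrices $\alpha$ and $\beta$ with entries in $G$. The hypothesis reads $\alpha\Phi_2^{\top}=\Phi_1\beta$. Put $\mu=\Psi_1\alpha$. Then $\mu\Phi_2^{\top}=\beta$. Consequently $\Phi_1\mu\Phi_2^{\top}=\alpha\Phi_2^{\top}$, and multiplying by $\Psi_2^{\top}$ gives $\Phi_1\mu=\alpha$.

Each row of $\mu$ has at most $L$ atoms. By (S1), the average size of $\beta_l$ is at least half the size of $\mu$. There are at least two indices $l$, so $\mu$ has size at most $s$. □

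For a linear map $A$ and a three-dimensional array $x$, let $A^{(a)}x$ be the result of applying $A$ along axis $a$. Maps applied along different axes commute.

**Lemma 6** *Let $\eta=1/(200t^2)$. Let $(A_j)_{j\le d}$ be linear maps on $\mathbb F^t$ that are $\eta$-separating when applied coordinatewise to tuples of any length. For $a\in\{1,2,3\}$ and $j\le d$, let $\alpha_{a,j}$ be a weighting on the target space of $A_j^{(a)}$ acting on $\mathbb F^{t\times t\times t}$. Suppose that the total size is $s\le L$ and that*

$$A_l^{(b)}\alpha_{a,j}=A_j^{(a)}\alpha_{b,l}\qquad\text{for all }a\ne b\text{ and all }j,l.$$

*Then there is a weighting $\mu$ on $\mathbb F^{t\times t\times t}$, of size at most $s$, with $\alpha_{a,j}=A_j^{(a)}\mu$ for all $a,j$.*

*Proof.* We use induction on $s$. The case $s=0$ is trivial.

A *cell* is a triple $(j_1,j_2,j_3)$. The three weightings $\alpha_{a,j_a}$ have the same image once all three axes are compressed. Call an atom of one of them *crowded* at this cell if another atom of the same weighting has the same fully compressed image. A *triangle* consists of three uncrowded atoms, one from each weighting, with a common image. The members of a triangle have equal weights.

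The image of an uncrowded atom has nonzero weight, so all three weightings have an atom with that image. If the uncrowded atom is not in a triangle, its image is therefore shared by at least two crowded atoms, and by at most two uncrowded ones. Hence, at each cell, the number of atoms outside triangles is at most twice the number of crowded atoms.

Each atom takes part in $d^2$ cells. By (S1), applied to the composition along the other two axes, at most a fraction $4\eta$ of these atom-cell pairs are crowded. Some atom $p$ is therefore in a triangle in all but a fraction $8\eta$ of its cells. By symmetry, assume that $p$ belongs to $\alpha_{3,j^*}$. Call $(j,l)$ *good* if $p$ is in a triangle $(q,r,p)$ at the cell $(j,l,j^*)$.

Two members of a triangle agree already when only their own two axes are compressed. Indeed, $q$ is the only atom of $\alpha_{1,j}$ with image $A_l^{(2)}q$. That point has nonzero weight, so it equals $A_j^{(1)}r'$ for some atom $r'$ of $\alpha_{2,l}$. Since $r$ is uncrowded, $r'=r$. By the same reasoning, $q$ is the unique atom of $\alpha_{1,j}$ with $A_{j^*}^{(3)}q=A_j^{(1)}p$. Thus $q=q_j$ depends only on $j$, and likewise $r=r_l$ depends only on $l$. All these atoms have the weight of $p$, and

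$$A_l^{(2)}q_j=A_j^{(1)}r_l\quad\text{for every good }(j,l).\tag{1}$$

Draw indices $j_0,\dots,j_t,l_0,\dots,l_t$ independently and uniformly. Let $A=(A_{j_1},\dots,A_{j_t})$ and $B=(A_{l_1},\dots,A_{l_t})$. Separation of the set $\{0,v\}$ shows that a random $A_j$ annihilates a given $v\neq0$ with probability at most $2\eta$. Hence $A$ and $B$ are injective, and all $(t+1)^2$ pairs of drawn indices are good, with probability at least

$$1-2\cdot2^t(2\eta)^t-8\eta(t+1)^2\ge0.8.$$

Fix all indices except $j_0,l_0$ so that the conditional probability is still at least $0.8$.

Stack $q_{j_1},\dots,q_{j_t}$ into an array $\mathbf q$, and $r_{l_1},\dots,r_{l_t}$ into $\mathbf r$. By (1), $B^{(2)}\mathbf q=A^{(1)}\mathbf r$. Let $x$ be the result of applying a left inverse of $A$ along the first axis of $\mathbf q$. Then $B^{(2)}x=\mathbf r$.

If $(j,l_i)$ is good for all $i\ge1$, then

$$B^{(2)}q_j=A_j^{(1)}\mathbf r=B^{(2)}A_j^{(1)}x,$$

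so $q_j=A_j^{(1)}x$. This holds for at least $0.8d$ values of $j$, including $j_1,\dots,j_t$. In particular $A^{(1)}x=\mathbf q$. The symmetric argument now gives $r_l=A_l^{(2)}x$ for at least $0.8d$ values of $l$.

Give $x$ the weight of $p$, and subtract its images from all $3d$ weightings. This preserves consistency, removes at least $1.6d$ atoms, and creates at most $1.4d$. The total size falls. Apply the inductive hypothesis and add back the atom $x$. □

### Step 3: Reducing the dimension

Consider the space of $\mathbb F$-linear forms in the $\nu$ variables of $\varphi$. For a subspace $V$, the dual space $V^*$ is the set of *assignments* of values to the forms in $V$. Assignments can be restricted to smaller subspaces.

A *system* is a graph, without isolated nodes, whose nodes are labelled by such subspaces. Labels may repeat. A *solution* places a weighting on $V^*$ at each node $V$, so that adjacent nodes $V,V'$ have the same image on $(V\cap V')^*$. The size of a solution is its total number of atoms.

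**Lemma 7** *Suppose that all nodes of a system have dimension at most $\Delta$, where $10w<\Delta\le\nu$. Put $\Delta'=\Delta^{5/6}$ if $\Delta\ge w^{12}$, and $\Delta'=\max(3\Delta/4,10w)$ otherwise. One can construct in polynomial time a new system with these properties:*

*(i) its nodes have dimension at most $\Delta'$, and they include the old nodes of dimension at most $\Delta'$;*

*(ii) the number of nodes and edges grows by a factor of at most $\Delta^{O(1)}$;*

*(iii) every solution of the new system of size $s\le L$ yields a solution of the old system, of size at most $s$, that agrees with it at the retained nodes.*

*Proof.* Let $V$ be a node of dimension greater than $\Delta'$. We construct a list of subspaces of $V$, called *anchors*. For each subspace $O\subseteq V$ of dimension at most $w$ we also construct a list of subspaces of $V$, called the *cluster* of $(V,O)$. Each list has $\Delta^{O(1)}$ members, of dimension at most $\Delta'$, and the following hold.

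**(C1)** The anchors do not depend on $O$, and the restrictions from $V^*$ to the anchors form a $1/4$-separating family.

**(C2)** Each anchor is contained in a member of the cluster, and so is $O$.

**(C3)** Weightings on the members of the cluster that agree on pairwise intersections, with total size $s'\le L$, are the images of a weighting on $V^*$ of size at most $s'$.

*Case 1: $\Delta<w^{12}$.* Write $V=V_1\oplus V_2$, with both dimensions at most $(\Delta+1)/2$. Take $1/4$-separating families on $V_1^*$ and $V_2^*$ from Lemma 4. Let $P_j\subseteq V_1$ and $P'_l\subseteq V_2$ be the spans of their output bits. Let $O_1$ be the projection of $O$ on $V_1$ along $V_2$.

The cluster consists of the subspaces $P_j+O_1+V_2$ and $V_1+P'_l$. The anchors are copies of the latter subspaces. All dimensions are at most $(\Delta+1)/2+2w\le3\Delta/4$. Property (C1) follows by applying separation within each fixed assignment of $V_1$. Property (C2) holds because $O\subseteq O_1+V_2$. Property (C3) is Lemma 5.

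*Case 2: $\Delta\ge w^{12}$.* Let $t=\lceil\Delta^{1/3}\rceil+1$, so that $w\le t\le2\Delta^{1/3}$. We form a $t\times t\times t$ array of linear forms, whose *slices* are indexed by the first axis. The first $t-1$ slices hold a basis of $V$, padded with zero forms, in a way that does not depend on $O$. Write each member of a basis of $O$ as a sum of $t-1$ forms, one from the span of each of these slices. Place the resulting forms, at most $w(t-1)\le t^2$ of them, in slice $t$, again padded with zeros.

Evaluating the forms identifies $V^*$ with a subspace of $\mathbb F^{t\times t\times t}$. Each of its defining equations involves only one slice $i$ together with slice $t$.

Take a $1/(400gt^2)$-separating family $(H_j)$ on $\mathbb F^t$, and define

$$A_{j,i}(v)=(H_j(v),v_i,v_t)\qquad(i\le t).$$

For each axis $a$ and each index $(j,i)$, the cluster contains the span of the entries obtained by applying $A_{j,i}^{(a)}$ to the array of forms. Its dimension is at most

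$$(w+2)t^2\le w^2\Delta^{2/3}\le\Delta^{5/6}.$$

The $j$-th anchor is the span of the entries obtained by applying $H_j^{(2)}$ to the first $t-1$ slices.

Property (C1) follows from the second claim of Lemma 4. For (C2), the anchors lie in members with $a=2$, while every member with $a=1$ contains slice $t$ and hence $O$.

For (C3), two members on different axes both contain the entries of the doubly compressed array. Lemmas 4 and 6 therefore give a weighting $\mu$ on $\mathbb F^{t\times t\times t}$, of size at most $s'$, with the required images. It remains to show that its atoms lie in $V^*$. Let $\mu_i$ be the part of $\mu$ on arrays that violate an equation involving slices $i$ and $t$. Such a violation can be read from $A^{(1)}_{j,i}x$, and no assignment of the corresponding member displays one. Hence $A^{(1)}_{j,i}\mu_i=0$ for all $j$. By (S2), $\mu_i=0$. This proves (C3).

*The new system.* For every old edge $\{V,V'\}$, take a $1/4$-separating family on $(V\cap V')^*$. The output bits of each map span a subspace $O\subseteq V\cap V'$ of dimension at most $w$, which we call a *probe* of the edge.

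Replace each node $V$ of dimension greater than $\Delta'$ by its anchors and by a separate cluster for every probe of every edge at $V$. Join the members of each cluster to one another and to the anchors of $V$. A retained node serves as its own cluster. Finally, replace each old edge by one edge for each of its probes $O$, joining members that contain $O$ in the two corresponding clusters. Claims (i) and (ii) are immediate.

Take a solution of the new system, of size $s\le L$. By (C3), each cluster of a replaced node $V$ gives a weighting on $V^*$. By (C2), any two of these have the same images on all anchors. The clusters are disjoint, so the difference of the two has size at most $s$. It is zero by (C1) and (S2).

We thus have one weighting at each old node, and their total size is at most $s$. For an old edge $\{V,V'\}$, the two images on $(V\cap V')^*$ agree on every probe. By (S2) they are equal. This proves (iii). □

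### Step 4: The shares

**Lemma 8** *For every rational $\delta\in(0,1)$ there is a deterministic polynomial-time algorithm that maps $\varphi$ to a power of two $n\ge|\varphi|$ and to vectors $e,c_1,\dots,c_R\in\{0,\pm1\}^N$, with $N\le n^{41}$ and $1\le R\le n^{42}$, such that:*

*(i) if $\varphi$ is satisfiable, some $u\in\{0,1\}^N$ with at most $n^\delta$ ones has $u\cdot e=1$ and $u\cdot c_\rho=0$ for all $\rho$;*

*(ii) if $\varphi$ is unsatisfiable, then for every set $T$ of at most $n$ coordinates there are integers $r^*_\rho$, with $\sum_\rho|r^*_\rho|\le2^{n^\delta}$, such that $\sum_\rho r^*_\rho c_\rho$ agrees with $e$ on $T$.*

*The number $n$ may be required to exceed any given constant.*

*Proof.* Take a $1/4$-separating family $(H_j)$ on $\mathbb F^\nu$. Start with a system whose root is the space of all forms. For each clause and each $j$, join to the root a *clause node*, spanned by the output bits of $H_j$ and the variables of the clause.

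Apply Lemma 7, starting from $\Delta=\nu$, until all dimensions are at most $10w$. Clause nodes have dimension at most $w+3$ and are always retained. The rounds with $\Delta\ge w^{12}$ multiply the number of nodes and edges by $\nu^{O(1)}$ altogether, because $\sum_i(5/6)^i=6$. There are $O(\log w)$ further rounds, each costing a factor $w^{O(1)}$. The final number of nodes and edges is therefore

$$|\varphi|^{O(1)}\,2^{O((\log w)^2)},$$

with absolute constants. Since $w=4\log L$, this is at most $L^\delta$ when $L$ exceeds a suitable constant and a suitable power of $|\varphi|$. Fix such an $L$, polynomial in $|\varphi|$.

Introduce one unknown for each node and each of its assignments, omitting at a clause node the assignments that falsify its clause. The edge conditions are homogeneous linear equations with coefficients in $\{0,\pm1\}$. Denote their coefficient vectors by $c^0_\rho$. A node has at most $2^{10w}=L^{40}$ assignments, so there are $N_0\le L^{41}$ unknowns and at most $L^{41}$ equations. Let $e^0$ be the indicator of the unknowns at one fixed clause node.

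If $\varphi$ is satisfiable, put weight 1 on the restriction of a satisfying assignment at every node. This gives a 0–1 solution $u^0$ with at most $L^\delta$ ones and with $u^0\cdot e^0=1$.

Suppose that $\varphi$ is unsatisfiable, and consider a solution over any group $G$ with at most $L$ nonzero unknowns. Lemma 7 yields a weighting $\mu$ on $\mathbb F^\nu$, of size at most $L$, whose images are the weightings at the clause nodes. For each clause, the part of $\mu$ that falsifies it has zero image at every node of that clause, and so vanishes by (S2). Every assignment falsifies some clause. Hence $\mu=0$, and the solution has product zero with $e^0$.

Now fix $T$ with $|T|\le L$. Let $\Lambda\subseteq\mathbb Z^T$ be generated by the restrictions of the $c^0_\rho$ to $T$, and take $G=\mathbb Z^T/\Lambda$. Give unknown $i\in T$ the class of the $i$-th unit vector, and give the other unknowns zero. This solves the equations. Its product with $e^0$ is the class of the restriction of $e^0$ to $T$, so that restriction belongs to $\Lambda$.

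A rational linear system with an integer solution has one whose bit length is polynomial in that of the system (Schrijver (1986), Chapter 5). Thus $e^0$ agrees on $T$ with an integer combination of the $c^0_\rho$ whose coefficients have absolute sum at most $M_0=2^{L^{C}}$. Here $C\ge1$ is an absolute constant.

It remains to make the coefficients short relative to the size of $T$. We do so by taking tensor powers. Suppose that $e'$ and $(c'_\rho)$, in dimension $N'$, have the property just proved for sets of size $s'$, with bound $M'$. Put $e=e'\otimes e^0$. Take as generators all vectors $c'_\rho\otimes e^0$ and all vectors $\mathbf 1_i\otimes c^0_\rho$, where $\mathbf 1_i$ is the $i$-th unit vector.

Let $|T|\le s'L$. At most $s'$ rows contain more than $L$ elements of $T$. Subtract from $e'$ a combination of the $c'_\rho$ to obtain a vector $v$ that vanishes on these rows and has $|v_i|\le1+M'$ elsewhere. In each remaining row $i$, reproduce $v_ie^0$ on $T$ by the vectors $\mathbf 1_i\otimes c^0_\rho$. This reproduces $e$ on $T$, with a bound $M$ satisfying

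$$1+M\le(1+M')(1+N'M_0).$$

In the satisfiable case, the tensor product of the two 0–1 solutions is orthogonal to the new generators and has product 1 with $e$.

Use $\tau$ factors, where $\tau>(C+1)/\delta$ is a constant, and put $n=L^\tau$. Then $N\le n^{41}$ and $R\le\tau n^{41}$, and the 0–1 solution has at most $n^\delta$ ones. Moreover, $\log M\le\tau(1+41\tau g+L^C)$. For large $L$ we get $R\le n^{42}$ and $\log M\le n^\delta$. □

### Step 5: The database

Apply Lemma 8 with a rational $\delta\le\varepsilon/4$. Put $Q=2n\cdot2^{\lceil n^\delta\rceil}$ and $Z=RQ$. Given $y\in\{0,1\}$, draw $r_1,\dots,r_R$ independently and uniformly from $\{0,\dots,Q-1\}$, and form the vector of shares

$$z=ye+\sum_\rho r_\rho c_\rho .$$

Each $z_i+Z$ lies in $[0,2Z]$ and can be written with $B=O(n^\delta)$ binary digits. Let $\zeta=(\zeta_a)_{a\in I}$ list all $D=NB$ digits, where $a=(i,b)$ refers to the digit of value $2^b$ in $z_i+Z$.

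Let $\lambda$ be the least power of two that is at least $16Dn^2$. The variables are indexed by $I\times\{1,\dots,\lambda\}$. Their number is $m=D\lambda\le32D^2n^2$, which is at most $n^{90}$ for large $n$.

Draw a *key* $p\in\{1,\dots,\lambda\}^I$ uniformly, once for the whole database. Then generate $n$ observations independently, as follows. Draw a fair bit $y$ and fresh shares of it. Set $x_{a,p_a}=\zeta_a$ for every $a$, and fill all other entries of $x$ with independent fair bits.

If $\varphi$ is satisfiable, then $u\cdot z=y$. Every observation therefore obeys

$$y=\sum_{i:\,u_i=1}\Bigl(\sum_{b=0}^{B-1}2^b\,x_{(i,b),\,p_{(i,b)}}-Z\Bigr).$$

This linear rule has $O(n^{2\delta})$ terms of $O(n^\delta)$ bits each. Its length is at most $n^\varepsilon$ for large $n$. This proves part (i) of the theorem.

### Step 6: The unsatisfiable case

Assume now that $\varphi$ is unsatisfiable, and write $\sigma=2y-1$. On any set of at most $n$ shares, changing $y$ from 0 to 1 has the same effect as shifting $r$ by the vector $r^*$ of Lemma 8. The shift changes the distribution of $r$ by at most $\sum_\rho|r^*_\rho|/Q$ in total variation. Hence:

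**(P)** For every $J\subseteq I$ with $|J|\le n$, the distributions of $\zeta_J$ given $y=0$ and given $y=1$ are at total variation distance at most $1/(2n)$.

**Lemma 9** *For every function $F:\{0,1\}^m\to[-1,1]$, the fraction of keys $p$ for which $\mathbb E[\sigma F(x)\mid p]>1/n$ is at most $2^{-n}$.*

*Proof.* Suppose that the set $\mathcal B$ of such keys has probability greater than $2^{-n}$. Let $J$ be maximal among the subsets of $I$ for which some value $v$ satisfies

$$\Pr[p_J=v\mid\mathcal B]\ge(2/\lambda)^{|J|}.$$

The empty set qualifies, so $J$ exists. Since $\lambda^{-|J|}\ge\Pr[\mathcal B]\,(2/\lambda)^{|J|}$, we have $|J|<n$.

From now on draw $p$ uniformly from the keys in $\mathcal B$ with $p_J=v$. By maximality, for every $J'$ disjoint from $J$, each value of $p_{J'}$ has probability at most $(2/\lambda)^{|J'|}$.

Fix $\zeta$. Let $P_{\zeta_J}$ be the distribution under which $x_{a,v_a}=\zeta_a$ for $a\in J$ and all other entries are independent fair bits. The distribution of $x$ given $\zeta$, averaged over $p$, has density

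$$f(x)=\mathbb E_p\prod_{a\notin J}2\cdot\mathbf 1[x_{a,p_a}=\zeta_a]$$

with respect to $P_{\zeta_J}$. If $p'$ is an independent copy of $p$, then under $P_{\zeta_J}$

$$\mathbb Ef^2=\mathbb E\,2^{|\{a\notin J:\;p_a=p'_a\}|}=\sum_{J'\subseteq I\setminus J}\Pr[p_{J'}=p'_{J'}]\le\Bigl(1+\frac2\lambda\Bigr)^{D}\le1+\frac{4D}\lambda.$$

It follows that $\mathbb E|f-1|\le\sqrt{4D/\lambda}\le1/(2n)$.

Thus replacing the distribution of $x$ by $P_{\zeta_J}$ changes $\mathbb E[\sigma F(x)]$ by at most $1/(2n)$. After the replacement, $x$ depends on $y$ only through $\zeta_J$, so the expectation is at most $1/(2n)$ by (P). The original expectation is therefore at most $1/n$. But it is an average over keys in $\mathcal B$, a contradiction. □

*Condition (a).* Only rules of $\ell<n/2$ bits need to be considered, and there are fewer than $2^{n/2+1}$ of them. Truncating a rule to $[0,1]$ cannot lower its accuracy. Let $h$ be such a truncated rule and put $\psi=2h-1$. If $Y$ is not constant, then $0<\sum_i(y_i-\bar y)^2\le n/4$, and so

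$$R^2(h)\le1-\frac1n\sum_i(\sigma_i-\psi(x_i))^2=\frac{2W}n,\qquad W=\sum_i\Bigl(\sigma_i\psi(x_i)-\frac{\psi(x_i)^2}2\Bigr).$$

Let $F=\sinh(\psi)\exp(-\psi^2/2)$. Since $\cosh\psi\le\exp(\psi^2/2)$, we have $|F|\le1$ and

$$\exp(\sigma\psi-\psi^2/2)\le1+\sigma F.$$

By Lemma 9, except with probability $2^{1-n/2}$, the key satisfies $\mathbb E[\sigma F(x)\mid p]\le1/n$ for all these rules at once. Fix such a key. The observations are then independent, so $\mathbb E\exp W\le(1+1/n)^n\le\exp(1)$. Markov's inequality gives $\Pr[W>\ell+8]\le\exp(-\ell-7)$. Summing over the rules, condition (a) fails with probability at most

$$\sum_{\ell\ge0}2^\ell\exp(-\ell-7)<0.004.$$

*Condition (b).* Fix any key and any $K$ with $|K|\le n$; for larger sets the condition is trivial. Let $\Pi$ be the orthogonal projection on the span of the constant vector and the columns in $K$, and let $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$. As above, $R^2_K\le\|\Pi\boldsymbol\sigma\|^2/n$.

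Suppose first that $\Pi$ is fixed and $\boldsymbol\sigma$ is uniform. With $\xi$ a standard Gaussian vector,

$$\mathbb E\exp\frac{\|\Pi\boldsymbol\sigma\|^2}4=\mathbb E\exp\frac{\langle\Pi\xi,\boldsymbol\sigma\rangle}{\sqrt2}\le\mathbb E\exp\frac{\|\Pi\xi\|^2}4\le2^{(|K|+1)/2}.$$

In our database, the entries of an observation in $K$ consist of at most $n$ digits of $\zeta$ and of independent fair bits. Given these columns, the signs $\sigma_i$ are independent, with means $b_i$. The $b_i$ are themselves independent, and $\mathbb E|b_i|\le1/(2n)$ by (P). The conditional probability of any sign vector is at most $2^{-n}\prod_i(1+|b_i|)$. Therefore

$$\mathbb E\exp\bigl(\|\Pi\boldsymbol\sigma\|^2/4\bigr)\le\exp(1)\,2^{(|K|+1)/2}.$$

By Markov's inequality and a union bound over $K$, condition (b) fails with probability at most

$$\sum_{k\ge0}m^k\,2^{(k+1)/2}\,(3m)^{-k}\exp(-7)<0.003.$$

Finally, $Y$ is constant with probability $2^{1-n}$. The total probability of failure is at most $0.007+2^{1-n/2}+2^{1-n}$, which is below $0.01$ for large $n$. All steps of the construction take polynomial time, and none refers to the language. □

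**Proof of Corollary 2:**

Apply the reduction to $\varphi$ and run the supposed algorithm, stopping it at its polynomial time bound. Accept if it returns a rule that satisfies the inequality, which can be checked in polynomial time. A satisfiable formula is accepted with probability at least $2/3$, and an unsatisfiable one with probability at most $0.01$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. □

**Proof of Proposition 3:**

Read the rows as $m$-bit integers. The product of the absolute differences between distinct rows is less than $2^{mn^2}$. One of the first $mn^2$ primes therefore gives distinct residues to distinct rows. This prime has $O(\log(nm))$ bits and can be found by trial.

Select the $q$ observations with the largest values of $(y_i-\bar y)^2$. The rule stores the prime, the mean $\bar y$, and the residues and $Y$-values of these observations. It returns the stored value when the residue is listed, and $\bar y$ otherwise. This removes at least a fraction $q/n$ of the total sum of squares. □

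## 7 Appendix B: Computational Complexity

A **promise problem** specifies two kinds of input and asks for a correct answer only on those. RULE OR NOISE is such a problem. When $n$ is large and $m\le n^{90}$, condition (b) ensures that the two kinds do not overlap.

The class **BPP** consists of the yes/no problems that a polynomial-time algorithm with access to coin tosses answers correctly, on every input, with probability at least $2/3$. The assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ is the counterpart of $\mathrm P\ne\mathrm{NP}$ for such algorithms.

A promise problem is **NP-hard under randomized reductions** if a randomized polynomial-time algorithm turns each instance of an NP-complete problem, with high probability, into an input of the corresponding kind. The probability is over the coins of the reduction alone. An efficient algorithm for such a problem would place all of NP in BPP.

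## References

Amaldi, E. and V. Kann (1998), "On the Approximability of Minimizing Nonzero Variables or Unsatisfied Relations in Linear Systems", *Theoretical Computer Science*, **209**: 237–260.

Applebaum, B., B. Barak and D. Xiao (2008), "On Basing Lower-Bounds for Learning on Worst-Case Assumptions", *Proceedings of FOCS*.

Aragones, E., I. Gilboa, A. Postlewaite and D. Schmeidler (2003), "Accuracy vs. Simplicity: A Complex Trade-Off", working paper.

Arora, S., L. Babai, J. Stern and Z. Sweedyk (1997), "The Hardness of Approximate Optima in Lattices, Codes, and Systems of Linear Equations", *Journal of Computer and System Sciences*, **54**: 317–331.

Ben-Sasson, E. and M. Sudan (2006), "Robust Locally Testable Codes and Products of Codes", *Random Structures and Algorithms*, **28**: 387–402.

Blumer, A., A. Ehrenfeucht, D. Haussler and M. K. Warmuth (1987), "Occam's Razor", *Information Processing Letters*, **24**: 377–380.

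Cheraghchi, M. (2009), "Capacity Achieving Codes from Randomness Conductors", *Proceedings of ISIT*.

Damgård, I. and R. Thorbek (2006), "Linear Integer Secret Sharing and Distributed Exponentiation", *Proceedings of PKC*.

Dinur, I., G. Kindler, R. Raz and S. Safra (2003), "Approximating CVP to Within Almost-Polynomial Factors is NP-Hard", *Combinatorica*, **23**: 205–243.

Foster, D., H. Karloff and J. Thaler (2015), "Variable Selection is Hard", *Proceedings of COLT*; arXiv:1412.4832.

Gao, S. (2026), "Mathematics and Efficiency of Song's CVP Hardness Reduction", arXiv:2610.39211.

Garey, M. R. and D. S. Johnson (1979), *Computers and Intractability*. San Francisco: Freeman.

Göös, M., S. Lovett, R. Meka, T. Watson and D. Zuckerman (2016), "Rectangles Are Nonnegative Juntas", *SIAM Journal on Computing*, **45**: 1835–1869.

Guruswami, V., C. Umans and S. Vadhan (2009), "Unbalanced Expanders and Randomness Extractors from Parvaresh–Vardy Codes", *Journal of the ACM*, **56**(4).

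Hirahara, S. (2022), "NP-Hardness of Learning Programs and Partial MCSP", *Proceedings of FOCS*.

Leibniz, G. W. (1686), *Discourse on Metaphysics*. Translated by R. Ariew and D. Garber.

Lin, H., V. Mirrokni and D. P. Woodruff (2026), "The Condition-Number Barrier in Sparse Least Squares", arXiv:2608.02588.

Natarajan, B. K. (1995), "Sparse Approximate Solutions to Linear Systems", *SIAM Journal on Computing*, **24**: 227–234.

Raz, R. and S. Safra (1997), "A Sub-Constant Error-Probability Low-Degree Test, and a Sub-Constant Error-Probability PCP Characterization of NP", *Proceedings of STOC*.

Schrijver, A. (1986), *Theory of Linear and Integer Programming*. Chichester: Wiley.

Shoup, V. (1990), "New Algorithms for Finding Irreducible Polynomials over Finite Fields", *Mathematics of Computation*, **54**: 435–447.
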